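# Dictionary Identifiability Based on Column Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the identifiability theorem of Pad, Salehi, Celis, Thiran and Unser: for $0<\alpha<2$, the function $\mathbf u\mapsto\|\mathbf A^\top\mathbf u\|_\alpha^\alpha$ determines an $m\times n$ matrix $\mathbf A$ with pairwise linearly independent columns, apart from their signs and order. A one-line computation shows that an identity between two such functions survives when we delete all columns that are not orthogonal to an arbitrary given vector. Repeated deletion isolates one column of $\mathbf A$, and the pigeonhole principle finishes the proof. The argument needs no measure theory, no point in general position and no case distinction on $\alpha$. It also covers every $\alpha>0$ other than the even integers, where the statement is false.

## 1. Introduction

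Learning a dictionary $\mathbf A$ from observations of

$$\boldsymbol y=\mathbf A\boldsymbol x \tag{1}$$

is possible only when the law of $\boldsymbol y$ determines $\mathbf A$. Pad et al. (2017) proved that it does, up to the unavoidable symmetries, when the entries of $\boldsymbol x$ are i.i.d. symmetric-$\alpha$-stable with $\alpha<2$ and no two columns of $\mathbf A$ are parallel. This result (Theorem 1 below) underlies their method of *sparse distribution tomography*. Our purpose is to simplify its proof.

**Prior work:** We know of three routes to the theorem. The first uses the fact that, for $0<\alpha<2$, a finite even measure $\mu$ on the unit sphere is determined by the integrals $\int|\mathbf c^\top\mathbf u|^\alpha\,d\mu(\mathbf c)$ (Kanter, 1973; see also Neyman, 1984; Lonke, 2020). That fact contains the whole difficulty. The second uses the theorem that a vanishing finite sum of continuous ridge functions with pairwise independent directions has polynomial summands (Buhmann & Pinkus, 1999; Pinkus, 2013).

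The third route, that of Pad et al. (2017), is the closest to ours. It exploits the singularity of $|\mathbf c^\top\mathbf u|^\alpha$ on the hyperplane $\mathbf c^\perp$, and we take this idea from them. The same idea is used for ReLU networks by He et al. (2020, Theorem 2.1) and by Petersen et al. (2021). The latter detect the singularity by restricting to a line, as we do.

**Generic points:** These singularity arguments work at a point that lies on one hyperplane and avoids all the others, so they must first show that such a point exists. We observe that *any* point can be used. However many terms are singular there, homogeneity lets us factor the same $|t|^\alpha$ out of all of them. Their sum must then vanish by itself. This is an identity of the original form, so the step can be repeated.

**Main contributions:** We give a proof of Theorem 1 in which

1. the only analytic input is that $|t|^\alpha$ is smooth except at $0$,
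2. the only geometric input is that $(\mathbf a^\perp)^\perp=\mathbb R\mathbf a$, and
3. one equation yields both the directions and the lengths of the columns, for all $\alpha$ at once.

The proof invokes none of the cited results.

**Organization:** Section 2 fixes the setting. Section 3 states the theorem and describes the method, Section 4 compares it with the other proofs, and Section 5 concludes. The complete proof is in Appendix A.

## 2. Preliminaries and problem formulation

All vectors and matrices are real. The columns of $\mathbf A$ and $\mathbf B$ are written $\mathbf a_j$ and $\mathbf b_j$, and $\mathbb R\mathbf a$ is the set of multiples of $\mathbf a$.

### 2.1. The power function

Let $0<\alpha<2$. Call a function of $t\in\mathbb R$ *smooth* if it is infinitely differentiable near $t=0$. We use two facts.

* **(S1)** If $x\neq0$, then $t\mapsto|x+ty|^\alpha$ is smooth, since $x+ty$ does not vanish near $t=0$.
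* **(S2)** The function $t\mapsto|t|^\alpha$ is not smooth, since a smooth even function that vanishes at $0$ is $O(t^2)$.

### 2.2. Problem formulation

If the entries of $\boldsymbol x$ in (1) are independent with characteristic function $\exp(-\gamma|\omega|^\alpha)$, where $\gamma>0$ is fixed, then $\boldsymbol y$ has characteristic function $\exp(-\gamma\|\mathbf A^\top\mathbf u\|_\alpha^\alpha)$. Here

$$\|\mathbf A^\top\mathbf u\|_\alpha^\alpha=\sum_{j=1}^n|\mathbf a_j^\top\mathbf u|^\alpha. \tag{2}$$

The question is therefore whether the sum (2) determines its terms.

## 3. Identifiability by column deletion

### 3.1. The identifiability theorem

The following statement is Theorem 1 of Pad et al. (2017), with the same hypotheses and conclusion. We prove it in Appendix A.

**Theorem 1** *Let $0<\alpha<2$ and $\mathbf A,\mathbf B\in\mathbb R^{m\times n}$. Suppose that every two columns of $\mathbf A$ are linearly independent and that*

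$$\|\mathbf A^\top\mathbf u\|_\alpha^\alpha=\|\mathbf B^\top\mathbf u\|_\alpha^\alpha\qquad\text{for all }\mathbf u\in\mathbb R^m. \tag{3}$$

*Then there is a permutation $\pi$ of $\{1,\dots,n\}$ such that $\mathbf b_{\pi(i)}=\pm\mathbf a_i$ for every $i$.*

**Remark 1** *The bound $\alpha<2$ enters the proof only through (S2), which holds for every $\alpha>0$ that is not an even integer. Indeed, for non-integer $\alpha$ the derivative of $|t|^\alpha$ of order $\lceil\alpha\rceil$ is unbounded near $0$, and for odd $\alpha$ the derivative of order $\alpha$ jumps at $0$. The same proof thus covers all these exponents, which form the classical range of uniqueness (see Lonke, 2020).*

*For $\alpha=2k$ there is a standard counterexample. With $n=k+1$, the sum $\sum_{j=1}^n\cos^{2k}(\theta-j\pi/n)$ is constant, as one sees by expanding in exponentials. Hence the planar unit vectors at angles $j\pi/n$ can be rotated together without changing (2).*

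### 3.2. The deletion procedure

The proof repeats a single operation: choose a vector $\mathbf w$, and delete from both sides of (3) every column that is not orthogonal to $\mathbf w$. Lemma 1 shows that the identity stays true. Once $\mathbf w$ has run through a basis of $\mathbf a_i^\perp$, only multiples of $\mathbf a_i$ remain.

For example, let $\mathbf A$ have columns $\mathbf e_1,\mathbf e_2,\mathbf e_3,\mathbf e_1+\mathbf e_2$ in $\mathbb R^3$. The choice $\mathbf w=\mathbf e_3$ deletes $\mathbf e_3$, and then $\mathbf w=\mathbf e_2$ deletes $\mathbf e_2$ and $\mathbf e_1+\mathbf e_2$. This isolates $\mathbf e_1$, although neither choice of $\mathbf w$ is generic.

**Remark 2** *For $\alpha=1$, deletion has a classical geometric meaning. The sum (2) is then the support function of the zonotope $\sum_j[-\mathbf a_j,\mathbf a_j]$. Its face with outer normal $\mathbf w$ is a translate of the zonotope generated by the columns orthogonal to $\mathbf w$ (Ziegler, 1995, Lecture 7). Lemma 1 is an analytic counterpart of this fact that needs no convexity.*

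## 4. Comparison with existing proofs

Every route ends by counting columns. They differ in how they separate one direction from the rest, as Table 1 shows.

| Route | A direction is isolated by | Main auxiliary result |
|---|---|---|
| Measures on the sphere | reading off an atom | injectivity of an integral transform |
| Ridge functions | annihilating every other direction | a vanishing sum of ridge functions has polynomial summands |
| Pad et al. (2017) | a discontinuous derivative at a generic point | a hyperplane is not covered by finitely many other hyperplanes |
| Column deletion | repeating Equation (4) | none beyond (S1) and (S2) |

*Table 1.* Ingredients of the proofs of Theorem 1.

The proof of Pad et al. (2017) differentiates (3) once for $\alpha\le1$ and twice for $\alpha>1$. It sets the zero columns of $\mathbf B$ aside and uses $(m-1)$-dimensional Lebesgue measure twice to match directions. It then repeats the discontinuity argument to match lengths. None of these steps occurs in Appendix A.

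A stricter benchmark is that same proof, shortened by restricting to a line in the manner of Petersen et al. (2021). This removes the case distinction, but the generic point must still be constructed, with zero and parallel columns first separated from the rest. Our saving over this version is smaller, and consists in removing that construction. The same amount of calculus, carried out at an arbitrary point, already suffices.

## 5. Summary and future work

Theorem 1 follows from the fact that identity (3) is inherited by the columns orthogonal to any vector. Like the original proof, ours uses (3) at infinitely many $\mathbf u$. It would be useful to have a quantitative form of the deletion step for finitely many noisy projections, which is what a learning algorithm observes.

## A. Proof of Theorem 1

We may assume that the columns of $\mathbf A$ are nonzero. This is automatic for $n\ge2$, and if $\mathbf A=\mathbf 0$ then (3) gives $\mathbf B=\mathbf 0$.

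Let $\mathbf c_1,\dots,\mathbf c_{2n}$ be the columns of $[\mathbf A\,|\,\mathbf B]$. Put $\varepsilon_j=1$ for $j\le n$ and $\varepsilon_j=-1$ for $j>n$. For $J\subseteq\{1,\dots,2n\}$, define

$$F_J(\mathbf u)=\sum_{j\in J}\varepsilon_j\,|\mathbf c_j^\top\mathbf u|^\alpha .$$

Hypothesis (3) says that $F_{\{1,\dots,2n\}}\equiv0$.

**Lemma 1** *Let $\mathbf w\in\mathbb R^m$ and $K=\{j\in J:\mathbf c_j^\top\mathbf w=0\}$. If $F_J\equiv0$, then $F_K\equiv0$.*

*Proof:* For all $\mathbf u\in\mathbb R^m$ and $t\in\mathbb R$,

$$0=F_J(\mathbf w+t\mathbf u)=|t|^\alpha F_K(\mathbf u)+\sum_{j\in J\setminus K}\varepsilon_j\,|\mathbf c_j^\top\mathbf w+t\,\mathbf c_j^\top\mathbf u|^\alpha. \tag{4}$$

The last sum is smooth in $t$ by (S1), hence so is $|t|^\alpha F_K(\mathbf u)$. By (S2), $F_K(\mathbf u)=0$. $\square$

Fix $i\le n$. Starting from $J=\{1,\dots,2n\}$, apply Lemma 1 successively with each vector $\mathbf w$ of a basis of $\mathbf a_i^\perp$. The columns that remain are those in $(\mathbf a_i^\perp)^\perp=\mathbb R\mathbf a_i$, and $\mathbf a_i$ is the only column of $\mathbf A$ among them. At $\mathbf u=\mathbf a_i/\|\mathbf a_i\|_2$, the remaining identity reads

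$$\|\mathbf a_i\|_2^\alpha=\sum_{j:\ \mathbf b_j\in\mathbb R\mathbf a_i}\|\mathbf b_j\|_2^\alpha. \tag{5}$$

So each of the $n$ lines $\mathbb R\mathbf a_i$ contains a nonzero column of $\mathbf B$. Any two of these lines meet only at $\mathbf 0$, and $\mathbf B$ has just $n$ columns. Hence each line $\mathbb R\mathbf a_i$ contains exactly one column $\mathbf b_{\pi(i)}$, and $\pi$ is a permutation. By (5), $\|\mathbf b_{\pi(i)}\|_2=\|\mathbf a_i\|_2$, so $\mathbf b_{\pi(i)}=\pm\mathbf a_i$. $\blacksquare$
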